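# Computing Timed Simulation Distances for Semialgebraic Hybrid Automata with Strong Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Prabhu compare two timed systems by the maximal, the eventual maximal and the average difference between the global times of matching events. Each measure gives a simulation distance and a refinement distance. We determine which of these six distances are computable for semialgebraic hybrid automata with strong resets, in the semantics where jumps and delays alternate. Exactly one is. The maximal simulation distance has a decidable finiteness problem and can be computed to any relative accuracy, while the other five cannot be approximated. We also show that the eventual and average simulation distances become computable to any accuracy once the maximal mismatch is charged with a positive rational weight, however small. Our algorithms discard Zeno runs, and assume no stability, compactness or minimal dwell time. They rest on a solution of games with semialgebraic moves and one real accumulator.

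## 1 Introduction

Approximation metrics say how far an implementation is from its specification. For continuous systems, the standard constructions of approximate models rely on stability, which makes old errors fade [GP07]. Timing errors do not fade. A system that is slightly slow in every step eventually falls arbitrarily far behind.

Chatterjee and Prabhu [CP12] measure this effect through the *lead*, the difference between the global times of matching events. They consider its maximal, eventual maximal and average size on time-divergent runs, and give approximation algorithms for the three simulation distances between timed automata. They name approximation theories for switched and hybrid systems as the further goal.

We settle the computability of their distances for a standard class of nonlinear hybrid systems [LPS00]. Guards, resets and flow relations are semialgebraic, and every jump discards the continuous state. The method for timed automata counts the ticks of a global clock on a finite region graph. In this class there is no such graph, and durations cannot be rounded.

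**Example 1 (No Common Time Grid).** A ball dropped from height 1 under unit gravity lands after time $\sqrt2$ and is put back at once. A specification may wait either $1$ or $c$ between events. For $c=1.42$ it keeps the lead in $[-0.21,0.21]$ by taking the short wait whenever this interval permits. For $c=1.41$ the lead tends to infinity. Rounding $\sqrt2$ to $1.41$ would turn this infinite distance into zero. ∎

The eventual and average distances ignore transients of any size. We also consider versions that charge $\lambda$ times the maximal mismatch.

**Example 2 (Charging for Transients).** An implementation has period 2. The first delay of the specification is 1, so the lead becomes 1. The specification may now adopt period 2. Alternatively, it may first take nine delays of 1 and one of 12, so that the lead rises to 10 and returns to 0. The maximal distance is 1 and the eventual distance is 0. If a run costs the larger of its eventual mismatch and $\lambda$ times its maximal mismatch, the distance is $\min(1,10\lambda)$. ∎

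**Our Contributions.** The following results hold for semialgebraic automata with strong resets, with alternating jumps and delays.

- Finiteness of the maximal simulation distance is decidable, and its value is computable to any relative accuracy. It can also be minimized over real design parameters.
- For every rational $\lambda\in(0,1]$, the charged eventual and average simulation distances are computable to any accuracy. This is our main result (Theorem 3). The automata may have Zeno runs.
- For $\lambda=0$ these two distances cannot be approximated (Theorem 4). The proof uses unbounded delays.
- None of the three refinement distances can be approximated, even for finite-state systems with delays in $\mathbb Z[\sqrt2]$ (Theorem 5).

The algorithms replace the lead by an integer estimate, which one player announces and the other audits. The only real quantity left is a credit, and more credit always helps the announcer. We show that the auditor's wins have finite semialgebraic proofs, up to an arbitrarily small error. Letting each player audit in turn gives converging lower and upper bounds.

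**Related Work.** The maximal distance was introduced in [HMP05]. The other two distances and the treatment of Zeno runs are from [CP12]. For hybrid systems, [QFD11] reduces a similarity notion with timing deviations to hybrid games, which are undecidable in general.

On finite graphs with rational weights, the maximal distance is an interval-bound energy game [BFL+08, FLQ19]. Average-energy games [BMR+18] and energy mean-payoff games [BHRR19] are also played on finite graphs. Closest to our Theorem 1 is [BBF+18], which applies quantifier elimination to invariant intervals of linear energy timed automata that are flat or have uncertain rates. Average-price games with strong resets are solved in [BBJ+08]. There the price of a step does not depend on an accumulated quantity.

Several ideas in our proofs have precedents. Switching between one-sided strategies is familiar from two-dimensional energy games [Cha13]. Lemma 5 adapts the slowly varying discount rate of Mertens and Neyman [MN81] and the Puiseux argument of [BK76]; see also [BGV15]. Theorem 5 builds on the undecidability proofs for max-plus automata [Kro94, ABK22]. Irrational constants were first used for undecidability of timed automata in [Mil00].

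## 2 Timing Mismatch Distances

**Timed Transition Systems.** A timed transition system has an initial state, an observation at each state, and transitions with nonnegative real durations. A *run* is an infinite path from the initial state. It is *divergent* if its durations have infinite sum.

**Distances Between Runs.** Take two runs with the same observations and with durations $t_i$ and $t_i'$. The lead after $n$ steps is $x_n=\sum_{i\le n}(t_i-t_i')$. Put

$$D_{\max}=\sup_n|x_n|,\qquad D_{\rm ev}=\limsup_n|x_n|,\qquad D_{\rm avg}=\limsup_n\frac1n\sum_{i\le n}|x_i|.$$

All three are infinite if the observations differ. For $\Psi\in\{{\rm ev},{\rm avg}\}$ and $0<\lambda\le1$, put

$$D_\Psi^\lambda=\max(D_\Psi,\ \lambda D_{\max}).$$

Thus $D^1_\Psi=D_{\max}$. We regard $D_\Psi$ as the case $\lambda=0$.

**Refinement Distances.** Let $A_r$ be the implementation and $A_s$ the specification. The refinement distances $\mathcal R_{\max},\mathcal R_{\rm ev},\mathcal R_{\rm avg}$ take the supremum over divergent runs of $A_r$ of the infimum over runs of $A_s$.

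**Simulation Distances.** In the simulation game, player 2 repeatedly takes a transition of $A_r$, and player 1 answers with a transition of $A_s$. The payoff is 0 unless player 2 produces a divergent run. In that case it is the distance between the two runs, or $\infty$ if player 1 fails to answer. The simulation distance is the infimum over player-1 strategies of the supremum of the payoff. This defines $\mathcal S_{\max}$, $\mathcal S_\Psi$ and $\mathcal S^\lambda_\Psi$.

## 3 Semialgebraic Game Graphs

### 3.1 Basic Definitions and Known Results

A set or function is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\cdot,<)$. Inputs to algorithms have rational coefficients, while proofs may use real parameters. We use three classical facts.

- This theory has effective quantifier elimination [Tar51].
- A bounded semialgebraic function $u:(0,1)\to\mathbb R^n$ has a Puiseux expansion at 0. Hence it has a limit there, and $\|u'(p)\|=O(p^{1/\nu-1})$ as $p\to0$, for some integer $\nu\ge1$ [BCR98].
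- A monotone self-map of a product of compact intervals has a least fixed point, which is monotone in the map (Knaster–Tarski).

All norms are maximum norms.

**Game Graphs.** A *semialgebraic game graph* $G$ has a finite set of nodes and an initial node $q_0$. A *round* from node $q$ is a fixed finite sequence of moves. In each move, a designated player picks a real vector from a nonempty set that depends semialgebraically on the earlier moves of that round. The moves determine, semialgebraically, the next node, a weight $w$ and a duration $d\ge0$.

A bounded number of rounds is a determined game. The statement that a player can force a semialgebraic outcome in it is first-order.

**Objectives.** The lead $x_n$ is the sum of the first $n$ weights. The payoff is $D_\Psi^\lambda$ if the durations have infinite sum, and $\lambda D_{\max}$ otherwise. Let ${\rm Val}^\lambda_\Psi$ be the infimum over player-1 strategies of the supremum of this payoff. We write ${\rm Val}_{\max}$ when $\lambda=1$. Then

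$$\lambda\,{\rm Val}_{\max}\le{\rm Val}_\Psi^\lambda\le{\rm Val}_{\max}.\tag{1}$$

### 3.2 New Results and Algorithms – Maximal Lead Objectives

**Audited Games.** Fix a step $h>0$, a window $U>0$ and an *allowance* $B\ge h$. One player is the *announcer* (she), and the other is the *auditor* (he).

The finite node set $V$ consists of an absorbing node $\bot$ and the triples $(q,m,\sigma)$. Here $q$ is a node of $G$, $m$ is an integer with $|m|\le U/h+1$, and $\sigma=\pm1$. The *twin* $\bar v$ of $v$ has the opposite sign, and $\bot$ is its own twin. A *position* $(v,c)$ also has a real *credit* $c$. Play starts at $(v_0,B)$, where $v_0=(q_0,0,+1)$.

Before each round the auditor may *restart* finitely many times. A restart replaces $(v,c)$ by his choice of $(v,B)$ or $(\bar v,B)$. A round from $((q,m,\sigma),c)$ proceeds as follows.

1. The players play a round of $G$ from $q$, with next node $q'$ and weight $w$.
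2. If $|hm+w|>U$, play moves to $\bot$, where rounds do not change the credit.
3. Otherwise the announcer picks an integer $m'$ such that $\rho=hm+w-hm'$ lies in $[-h,h]$. The new position is $((q',m',\sigma),\,c-\sigma\rho)$.

The announcer *defaults* if the credit becomes negative. Neither the available moves nor the change of credit in a round depends on $c$. We often use this to replay a strategy at a shifted credit.

**Lemma 1.** *Let $e_n=x_n-hm_n$. Until $\bot$ is reached, the following hold whatever moves are made in $G$.*

1. *The announcer can keep $|e_n|\le h/2$ and never default.*
2. *The auditor can keep $|e_n|\le B+h$ as long as she has not defaulted.*

*Proof.* In round $n$ we have $\rho=e_n-e_{n-1}$. The credit is therefore $B-\sigma(e_n-e_i)$, where $i$ is the time of the last restart, or 0 if there was none.

For the first item, she announces an integer nearest to $x_n/h$.

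For the second, he restarts with the opposite sign whenever $\sigma e_n<0$. Every round then begins with $\sigma e\ge0$, so it ends with $\sigma e\ge-h$. Consequently $0\le\sigma e_i\le h$ just after a restart. Nonnegative credit now gives $\sigma e_n\le B+h$. ∎

**Transfer of Strategies.** A strategy in the audited game gives a strategy in $G$, by imagining that the opponent restarts or announces as in Lemma 1. For an announcer who never defaults, the error is at most $E=B+h$. For an auditor it is at most $E=h/2$, and no default occurs. In both cases $D_{\max}>U-E$ if $\bot$ is reached, and $D_{\max}\le U+E$ if it is not.

**Theorem 1.** *For a semialgebraic game graph, it is decidable whether ${\rm Val}_{\max}$ is finite and whether it is zero. A finite value is computable to any relative accuracy.*

*Proof.* Fix an integer $k\ge1$. Let player 1 announce, with $B=h$ and $U=kh$, so that $V$ does not depend on $h$. Call $h$ *good* if she can avoid both default and $\bot$.

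At each node, the credits from which she can do so form a half-line in $[0,\infty)$ or the empty set. Thus $h$ is good exactly when some family of such sets is empty at $\bot$, contains the initial position, is closed under restarts, and can be preserved by her in each round. Such a family is described by finitely many reals and bits, so goodness is first-order in $h$. We can therefore compute the infimum $h_k$ of the good steps, which is an algebraic number or $\infty$.

If ${\rm Val}_{\max}<(k-\frac12)h$, then $h$ is good by Lemma 1(1). If $h$ is good, transfer gives ${\rm Val}_{\max}\le(k+2)h$. Hence

$$(k-\tfrac12)\,h_k\le{\rm Val}_{\max}\le(k+2)\,h_k.\tag{2}$$

Take $k=1$ for the decision problems and $k$ large for the approximation. ∎

### 3.3 New Results – Certificates for the Auditor

In this subsection $h$ and $U$ are fixed and the allowance varies. A *cost* $f$ is a bounded semialgebraic function of the node and the moves of a round. We write $\Sigma f$ for its partial sums along a play.

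An *obstacle* is a vector $b\in[0,\infty]^V$. A position $(v,c)$ is *above* $b$ if $c>b(v)$, and *below* $b$ if $c<b(v)$. Default means falling below the obstacle 0.

**Definition 1 (Certificates).** Fix an allowance, an obstacle $b$ and a cost $g$. Extend positions by a real variable $K$, to which $g$ is added in each round. A *certificate* consists of an integer $N$ and a semialgebraic set $I$ of triples $(v,c,K)$ with two properties.

- $K$ is bounded below on $I$.
- From each triple in $I$, the auditor can force within $N$ rounds either a position below $b$, or a return to $I$ after at least one round.

Positions reached by a restart count as reached. The certificate *covers* $(v,c)$ if $(v,c,K)\in I$ for some $K$. ∎

From a covered position, the auditor can ensure that play falls below $b$ or that $\Sigma g$ is bounded below. Once $N$ and a formula for $I$ are given, being a certificate is a first-order condition on the real parameters.

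**Boxes and Margins.** Let $Z\subseteq V$, and let $b\le a$ be finite vectors on $Z$. A play is *in the box* $[b,a]$ as long as there is no restart, the node $v$ is in $Z$, and $b(v)\le c\le a(v)$.

For $u\in\mathbb R^Z$ and a cost $g$, let $T_gu(v)$ be the infimum of the real credits from which the announcer can force a round from $v$ to end with $v'\in Z$ and $c'\ge u(v')+g$. Put

$$F_g(u)=\min(a,\max(b,T_gu)).$$

This map is semialgebraic. It is monotone and 1-Lipschitz in each of $u$ and $g$.

Give the announcer the sign $s=+1$ and the auditor the sign $s=-1$. A player's *margin* relative to $u$ is $s(c-u(v))$, where $u=\infty$ outside $Z$.

**Lemma 2.** *Let $u=F_g(u)$ and $\theta\ge0$. In the box, a player of sign $s$ whose margin exceeds $\theta$ can force the margin after the round to exceed $\theta+sg$.*

*Proof.* For the announcer, $u(v)<c\le a(v)$ implies $u(v)\ge T_gu(v)$. So she has moves that succeed from some credit smaller than $c-\theta$, and she plays them.

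For the auditor, $u(v)>c\ge b(v)$ implies $u(v)\le T_gu(v)$. So he has moves that defeat her at credit $c+\theta$, and he plays them. ∎

We first treat nonnegative costs, which will express time divergence. Suppose that a round can gain time $d$ at the price of $d^2$ in credit. Then gaining $\epsilon/n$ in round $n$ makes time diverge at an arbitrarily small total price. If the price is $d$, divergence is unaffordable. The next lemma separates such cases by letting an exchange rate $p$ tend to zero.

**Lemma 3.** *Let $f$ be a cost with values in $[0,1]$. Call one player, of sign $s$, the collector. For $p,\epsilon>0$, let $u_{p,\epsilon}$ be the least fixed point of $F_g$ with $g=s(\epsilon-pf)$. The limits $u_p=\lim_{\epsilon\to0}u_{p,\epsilon}$ and $u_0=\lim_{p\to0}u_p$ exist and are first-order definable from the box. From a position in the box, the following hold.*

1. *A collector with positive margin relative to $u_0$ can force $\Sigma f\ge1$ or an exit from the box, keeping this margin positive after every round.*
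2. *An opponent with margin greater than $\theta\ge0$ relative to $u_p$ can keep it greater than $\theta+p\Sigma f$ after every round played from the box.*

*Proof.* Since $f\ge0$, the vector $u_{p,\epsilon}$ is monotone in each parameter, so the limits exist. Least fixed points and limits are first-order definable. By continuity, $u_p$ is a fixed point for $g=-spf$. Lemma 2 then gives the second item.

For the first, let $\mu>0$ be the margin. Choose $p<\mu/8$ and $\epsilon>0$ with $\|u_{p,\epsilon}-u_0\|<\mu/4$, and apply Lemma 2 to $u_{p,\epsilon}$. Up to and including the round in which $\Sigma f$ reaches 1, we have $\Sigma f\le2$. After $n$ such rounds, the margin relative to $u_{p,\epsilon}$ exceeds

$$3\mu/4+n\epsilon-p\Sigma f\ \ge\ \mu/2+n\epsilon.$$

The margin relative to $u_0$ thus exceeds $\mu/4+n\epsilon$. Margins are bounded in the box, so this cannot continue forever. ∎

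**Thresholds.** For the next two lemmas, fix allowances $B<B'$, an obstacle $b$ and a cost $f$. Let $W$ be a set of plays that depends only on the tails of some cost sequences, and that contains every play on which $\Sigma f$ is bounded above.

The announcer *wins* from a position if, with allowance $B'$, she can stay above $b$ and produce a play in $W$. Let $c^*(v)$ be the infimum of her winning credits at $v$, and let $Z=\{v:c^*(v)<\infty\}$.

If $v\in Z$, she wins from both $(v,B')$ and $(\bar v,B')$, since the auditor may restart. Hence $b\le c^*\le B'$ on $Z$. Moreover, a play that leaves the box $[b,c^*]$ by a restart, or by rising above $c^*$, is at a winning position.

**Lemma 4.** *Let $\gamma=(B'-B)/2$ and $M>0$. There is an $N$ with the following property. With allowance $B$, from any position with node outside $Z$, the auditor can force within $N$ rounds either a position below $b$, or a position below $c^*-\gamma$ with $\Sigma f\ge M$.*

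*Proof.* Round the cost of the $n$-th round down to a multiple of $2^{-n}$, and let $S$ be the sum of the rounded costs. Then $S\le\Sigma f\le S+1$. A *stage* $z=(v,S,n)$ has finitely many successors. Write $\bar z=(\bar v,S,n)$.

A *target* is a position below $b$, or one below $c^*-\gamma$ with $S\ge M$. Let $A_N(z)$ be the set of credits from which the auditor can force a target within $N$ rounds. These sets are downward closed and increase with $N$. Let $\beta(z)$ be the supremum of their union, so that $\beta(z)\ge b(v)$.

Call $z$ *lost* if $A_N(z)=\mathbb R$ for some $N$. If $\beta(z)>B$ or $\beta(\bar z)>B$, a restart shows that $z$ is lost. It suffices to prove that $(v,0,0)$ is lost for every $v\notin Z$.

Suppose it is not lost. We show that the announcer, starting from $(v,B')$ with allowance $B'$, can maintain this invariant:

$$z\text{ is not lost, and }c>\beta(z)+\gamma.$$

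Restarts preserve it because $B'=B+2\gamma$.

For a round, write $c=\beta(z)+\gamma+3\theta$ with $\theta>0$. Choose $N$ so that, for every successor $z'$, the set $A_N(z')$ equals $\mathbb R$ if $z'$ is lost, and otherwise contains all credits less than $\beta(z')-\theta$. The credit $\beta(z)+\theta$ is not in $A_{N+1}(z)$, so from that credit she has moves that avoid $A_N$. From $c$, the same moves lead to a stage $z'$ that is not lost, with credit at least $\beta(z')+\gamma+\theta$.

The invariant keeps her above $b$. If $S\ge M$ ever holds, then $\beta\ge c^*-\gamma$ at that stage. She is then above $c^*$ and switches to a winning strategy. Otherwise $\Sigma f\le M+1$ forever, and the play is in $W$. Thus $v\in Z$, a contradiction. ∎

Lemma 4 applies only outside $Z$. Inside $Z$, the auditor may have to play forever on a small reserve of margin. He does so by slowly adjusting the exchange rate.

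**Lemma 5.** *For every $\eta>0$ there is a certificate for allowance $B$, obstacle $b$ and cost $f+\eta$. It covers every position with $b(v)\le c<c^*(v)$, and it covers only positions below $c^*$.*

*Proof.* Let $\xi=\eta/2$ and $L=\sup|f|+\eta$. In the box $[b,c^*]$, let $y_p$ be the least fixed point of $F_g$ with $g=p(f+\xi)$. The curve $p\mapsto y_p$ is bounded and semialgebraic. It has a limit $y_0$, and its derivative is $O(p^{1/\nu-1})$ for some $\nu$.

For a large constant $K_0$, define the semialgebraic functions

$$P(K)=\max(K,K_0)^{-1-1/\nu},\qquad \Phi(K)=\int_K^\infty P,\qquad Y_K=y_{P(K)}.$$

As $K$ runs through $\mathbb R$, the function $\Phi$ decreases from $\infty$ to 0. Also $Y_K\to y_0$ as $K\to\infty$.

If $K_0$ is large enough, then whenever $|K'-K|\le L$,

$$\|Y_{K'}-Y_K\|+\bigl|\Phi(K')-\Phi(K)+P(K)(K'-K)\bigr|\le\xi P(K).\tag{3}$$

To see this, put $\hat K=\max(K,K_0)$. On $[K-L,K+L]$, the function $P$ varies by $O(P(K)/\hat K)$, so the second term is of this order. The first term is

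$$O\bigl(P(K)^{1/\nu-1}\cdot P(K)/\hat K\bigr)=O\bigl(P(K)\,\hat K^{-1/\nu^2}\bigr).$$

The implied constants do not depend on $K_0$ once it is large, which proves (3).

*Step 1: $y_0=c^*$.* Take a position in the box with $c>y_0(v)$. For large $K$, the announcer's margin relative to $Y_K$ exceeds $\Phi(K)$. By Lemma 2 she can make it exceed $\Phi(K)+P(K)(f+\xi)$ after the round. She then sets $K'=K-f$. By (3), her margin relative to $Y_{K'}$ exceeds $\Phi(K')$, and she repeats.

Her margin stays positive, so she stays above $b$, and play can leave the box only at a winning position. If play never leaves, then $\Phi(K)<B'$ throughout. So $K$ is bounded below and $\Sigma f$ is bounded above. She wins in both cases, whence $c^*\le y_0$. The reverse inequality holds by the choice of box.

*Step 2: inside $Z$.* Define $K_1$ by $\Phi(K_1)=B'$, and put

$$I_1=\{(v,c,K):v\in Z,\ b(v)\le c<Y_K(v)-\Phi(K)\},$$
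$$I_2=\{(v,c,K):v\notin Z,\ K\ge K_1-L\}.$$

On $I_1$ we have $K>K_1$, and the auditor's margin relative to $Y_K$ exceeds $\Phi(K)$. By Lemma 2 he can make it exceed $\Phi(K)-P(K)(f+\xi)$. For $K'=K+f+2\xi$, inequality (3) shows that his margin relative to $Y_{K'}$ exceeds $\Phi(K')$. So in one round he reaches $I_1$, $I_2$, or a position below $b$.

*Step 3: outside $Z$.* Let $\gamma$ be as in Lemma 4. By Step 1, there is $K_2\ge K_1$ such that $Y_K-\Phi(K)\ge c^*-\gamma$ on $Z$ for all $K\ge K_2$. Apply Lemma 4 with $M=K_2-K_1+L$. From $I_2$, the auditor reaches in boundedly many rounds a position below $b$, or one below $c^*-\gamma$ with $K\ge K_2$. The latter takes at least one round, and is in $I_1\cup I_2$ unless it is below $b$.

Thus $I_1\cup I_2$ is a certificate. The covering claims follow from $Y_K\le c^*$ and $Y_K-\Phi(K)\to c^*$. ∎

### 3.4 New Results and Algorithms – Eventual and Average Lead Objectives

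Fix rationals $r>0$ and $h,\lambda\in(0,1]$. Put $U=r/\lambda$, $B=h$ and $B'=2h$. We use two costs. The first is $\tau=\min(1,d)$. The second, $f$, comes with a tolerance $\kappa$.

- For $\Psi={\rm ev}$, let $f$ be 1 if $h|m|>r$ and 0 otherwise, and let $\kappa=0$.
- For $\Psi={\rm avg}$, let $f=h|m|-r$ and $\kappa=h/2$.

At $\bot$, put $\tau=f=1$. The *nonnegative costs* are $\tau$ and, in the eventual case, $f$. Player 2 aims to make both $\Sigma\tau$ and $\Sigma f$ unbounded above.

Each *witness* below consists of finitely many formulas, integers and real parameters, subject to first-order conditions. Its existence is therefore semidecidable: enumerate the formulas and integers, and quantify the parameters existentially.

**Proposition 1 (Lower Witnesses).** *Let player 1 announce. There is a notion of lower witness with the following properties.*

1. *Given a lower witness, the auditor can force, with allowance $B$, that she defaults or that both $\Sigma\tau$ and $\Sigma(f+\kappa)$ are unbounded above.*
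2. *A lower witness exists unless she can, with allowance $B'$, avoid default and ensure that $\Sigma\tau$ or $\Sigma f$ is bounded above.*

*Proof.* A lower witness has a vector $a\in[0,\infty]^V$ with $a(v_0)=\infty$. Put $Z=\{v:a(v)<\infty\}$. For each nonnegative cost we require two conditions.

- (a) In the box $[0,a]$, with the auditor as collector, the vector $u_0$ of Lemma 3 equals $a$.
- (b) For a specified $N$, from any position with node outside $Z$, he can force within $N$ rounds a default, or a total cost of at least 1 together with a position below $a$.

In the average case we require one more.

- (c) A specified certificate for obstacle 0 and cost $f+\kappa/2$ covers all positions with $0\le c<a(v)$, and covers only positions below $a$.

Take any position below $a$. By (a), Lemma 3(1) and (b), the auditor can force a default or collect one unit of a given nonnegative cost, ending below $a$. Following the certificate in (c) forces a default or makes $\Sigma(f+\kappa)$ tend to infinity, with regular returns below $a$. So he can also raise that sum to any prescribed level and end below $a$. Alternating between the two costs proves the first item.

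For the second, let $W$ be the set of plays on which $\Sigma\tau$ or $\Sigma f$ is bounded above. Let $a=c^*$ be its threshold for obstacle 0. If she has no strategy as in the statement, then $a(v_0)=\infty$. Lemma 4 gives (b), and Lemma 5 gives (c).

It remains to check (a). From a position in the box above $u_p$, she can follow Lemma 3(2). Then either the cost has bounded sum or play leaves the box at a winning position. Thus $u_p\ge c^*$ for all $p$, and $u_0=a$. ∎

**Proposition 2 (Upper Witnesses).** *Let player 2 announce. There is a notion of upper witness with the following properties.*

1. *Given an upper witness, the auditor can force, with allowance $B$, that she defaults or that $\Sigma\tau$ or $\Sigma(f-\kappa)$ is bounded above.*
2. *An upper witness exists unless she can, with allowance $B'$, avoid default and make both $\Sigma\tau$ and $\Sigma f$ unbounded above.*

*Proof.* All certificates in this proof have cost $-\tau$ or $\kappa-f$. A *chain* is a sequence of obstacles $0=b_0\le\dots\le b_n$ with a certificate for each $j<n$. That certificate has allowance $B$ and obstacle $b_j$, and covers all positions with $b_j(v)\le c<b_{j+1}(v)$. We then call $b_n$ *certified*. An upper witness is a chain with $b_n(v_0)=\infty$.

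Given a witness, the auditor follows one certificate until play falls below its obstacle, and then passes to an earlier certificate. Either she defaults or he follows some certificate forever. This proves the first item.

For the second, note that a certificate remains valid for a larger obstacle. Concatenating chains therefore shows that certified vectors are closed under pointwise maximum. Let $b$ be their supremum.

If a certified vector exceeds $B$ at $v$, then a restart is a certificate that raises it to $\infty$ at $v$ and $\bar v$. Hence $Z=\{v:b(v)<\infty\}$ is closed under twins, and $b\le B$ on $Z$. Also, for every $\theta>0$ some certified vector is at least $b-\theta$. If there is no upper witness, then $v_0\in Z$.

Fix $B_1$ with $B<B_1<B'$. We claim:

> (†) No certificate with obstacle $b$ and allowance $B_1$ covers a position above $b$.

Suppose that one covers $(v,c)$ with $c>b(v)$. Take $0<\theta<\min(B_1-B,\ c-b(v))$. Shift its set down by $\theta$ in the credit coordinate, and close it downward in that coordinate. Replaying the same moves shows that the result is a certificate with allowance $B$ for any obstacle at least $b-\theta$. It extends some chain to a vector that is at least $c-\theta>b(v)$ at $v$. This contradiction proves (†).

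We now give the announcer allowance $B'$, and derive three strategies from (†).

*Step 1: positive progress.* Let $g$ be a nonnegative cost. We show that from each position above $b$ she can force $\Sigma g\ge\delta$ while staying above $b$, for some $\delta>0$ that depends on the position.

Let $\beta_\delta(v)$ be the infimum of the credits from which she can do this, and let $\beta=\inf_{\delta>0}\beta_\delta$. By (†), it suffices to check that

$$\{(v,c,K):c<\beta(v),\ K>0\}$$

is a certificate for cost $-g$, obstacle $b$ and allowance $B_1$.

Given such a triple, choose $0<\theta\le B'-B_1$ with $c+\theta<\beta(v)$. Choose $0<\delta<K$ with $\beta_\delta\le\beta+\theta/2$. From credit $c+\theta$ she cannot force $\delta$. So with allowance $B'$, the auditor can use a possible restart and one round to force one of two outcomes:

- a position that is not above $b$; or
- $g<\delta$ and a position that is not above $\beta_\delta$.

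The same moves from credit $c$ with allowance $B_1$ give credits lower by at least $\theta$. They force a position below $b$, or a position below $\beta$ with $K-g>0$, as required.

*Step 2: uniform progress.* Apply Lemma 3 to $g$ in the box $[b,B']$ on $Z$, with the announcer as collector. By its second item,

$$\{(v,c,K):v\in Z,\ K\le0,\ b(v)\le c<u_p(v)+pK\}$$

is a certificate for cost $-g$ and obstacle $b$. Here $K\ge-B'/p$, and no restart is used. By (†), $u_p=b$ for all $p$, so $u_0=b$.

By the first item of Lemma 3, she can stay above $b$ and force either $\Sigma g\ge1$ or a position in $Z$ with credit at least $B'$. Step 1, applied to the finitely many positions $(v,B')$, gives a common amount $\delta_0\in(0,1]$ that she can then collect. So from every position above $b$ she can collect $\delta_0$ while staying above $b$.

*Step 3: the average cost.* In the average case, apply Lemma 5 with obstacle $b$, allowances $B_1<B'$, cost $\kappa/2-f$ and $\eta=\kappa/2$. Take for $W$ the plays on which $\Sigma(\kappa/2-f)$ is bounded above. By (†), the threshold $c^*$ equals $b$. So from every position above $b$, she can stay above $b$ and make $\Sigma f$ tend to infinity.

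The initial position $(v_0,B')$ is above $b$. By alternating between finite phases of these strategies, she avoids default and makes both sums unbounded. ∎

**Theorem 2.** *For a semialgebraic game graph, $\Psi\in\{{\rm ev},{\rm avg}\}$ and rational $\lambda\in(0,1]$, finiteness of ${\rm Val}^\lambda_\Psi$ is decidable. A finite value is computable to any additive accuracy.*

*Proof.* Finiteness follows from (1) and Theorem 1. Write ${\rm Val}$ for the value, and suppose it is finite.

Consider a play that avoids $\bot$. It is divergent exactly when $\Sigma\tau$ is unbounded. The measure $D_\Psi$ of the announced sequence $(hm_n)$ is at most $r$ if $\Sigma f$ is bounded above, and at least $r$ otherwise. Replacing $f$ by $f\pm\kappa$ shifts this threshold to $r\mp\kappa$.

*Witnesses give bounds.* Transfer the auditor's strategy to $G$, with error $h/2$.

A lower witness gives player 2 one of two outcomes. Either $D_{\max}>r/\lambda-h/2$, or the play is divergent and $D_\Psi\ge r-\kappa-h/2$. Hence ${\rm Val}\ge r-h$.

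Under an upper witness, $\bot$ is never reached, since both $\tau$ and $f-\kappa$ are at least $1/2$ there. So player 1 ensures $D_{\max}\le r/\lambda+h/2$ on all plays, and $D_\Psi\le r+\kappa+h/2$ on divergent plays. Hence ${\rm Val}\le r+h$.

*Witnesses exist.* The announcer's strategies in the second items of the propositions transfer to $G$ with error $3h$. The one in Proposition 1 would give ${\rm Val}\le r+3h$. The one in Proposition 2 would give ${\rm Val}\ge r-3h$. So a lower witness exists whenever ${\rm Val}>r+3h$, and an upper witness exists whenever ${\rm Val}<r-3h$.

The algorithm starts with the lower bound 0 and searches in parallel over all $r$, $h$ and witnesses. Its best lower and upper bounds converge to ${\rm Val}$. It stops when they are close enough. ∎

## 4 Computation of Simulation Distances on Hybrid Automata

### 4.1 Hybrid Automata with Strong Resets

A *strong-reset automaton* has finitely many locations, each with an observation, and finitely many edges. Its states are pairs $(\ell,y)$ with $y\in\mathbb R^n$, and its initial state has rational coordinates. Each location has a flow relation ${\rm Flow}_\ell\subseteq\mathbb R^n\times\mathbb R_{\ge0}\times\mathbb R^n$. Each edge $e$ has a guard $G_e$ and a reset set $R_e$. All these sets are semialgebraic.

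There are two kinds of transitions.

- A *jump* along an edge $e$ from $\ell$ to $\ell'$ takes time 0. It leads from $(\ell,y)$ with $y\in G_e$ to any $(\ell',y')$ with $y'\in R_e$.
- A *delay* of duration $t$ leads from $(\ell,y)$ to $(\ell,y')$ if $(y,t,y')\in{\rm Flow}_\ell$.

Jumps and delays alternate, beginning with a jump, and each is a separate step of the simulation game.

The flow relation itself must be semialgebraic; a polynomial vector field is not enough. For example, nilpotent linear differential equations with semialgebraic invariants qualify.

### 4.2 Reduction to Semialgebraic Game Graphs

**Proposition 3.** *From two strong-reset automata one can construct a semialgebraic game graph with ${\rm Val}^\lambda_\Psi=\mathcal S^\lambda_\Psi$ for both $\Psi$ and all $\lambda\in(0,1]$.*

*Proof.* Before a jump, the future of an automaton depends only on its *mode*, that is, its location and its set of enabled edges. Draw an arc between two modes of $A_r$ if a jump and a delay lead from one to the other. Call the arc *positive* if this delay can be positive.

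A divergent run uses positive arcs infinitely often. Conversely, a cycle with a positive arc can be repeated with identical choices. So a mode has a divergent continuation exactly when it can reach such a cycle. Call these modes *live*; they are computable. If the initial mode is not live, all distances are 0 and we output a loop of weight 0. Otherwise we restrict player 2 to jumps and delays that lead on to a live mode. This removes only plays of payoff 0.

The nodes of the game graph are pairs of modes. A round consists of a jump of $A_r$, a jump of $A_s$, a delay $t_r$ of $A_r$ and a delay $t_s$ of $A_s$. Its weight is $t_r-t_s$ and its duration is $t_r$. If observations differ or player 1 cannot answer, play goes to a sink with $w=d=1$.

The simulation game lists each lead twice, which changes none of the measures. The only other difference is that the game graph charges $\lambda D_{\max}$ on Zeno plays. Against a fixed player-1 strategy, every finite play extends to a divergent one. So this charge does not raise the supremum of the payoff. ∎

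### 4.3 Final Algorithms and Results

Proposition 3 and Theorems 1 and 2 give our main result.

**Theorem 3.** *Let $A_r$ and $A_s$ be strong-reset automata as in Section 4.1.*

1. *It is decidable whether $\mathcal S_{\max}$ is finite and whether it is zero. A finite value is computable to any relative accuracy.*
2. *For every rational $\lambda\in(0,1]$, finiteness of $\mathcal S^\lambda_{\rm ev}$ and $\mathcal S^\lambda_{\rm avg}$ is decidable. Finite values are computable to any additive accuracy.* ∎

**Corollary 1 (Parameter Synthesis).** *Let the two automata depend semialgebraically on real parameters. The set of parameters for which $\mathcal S_{\max}$ is finite is effectively semialgebraic. The infimum of $\mathcal S_{\max}$ over a given semialgebraic parameter set is computable to any relative accuracy.*

*Proof.* Liveness is a semialgebraic condition on the parameters. Hence $h_k$ is an effectively semialgebraic function of them, and (2) applies. ∎

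**Exponential Flows.** The proof of Theorem 3(1) needs only a decidable first-order theory, since $h_k$ can then be compared with rationals. It therefore extends to automata definable with the real exponential function if Schanuel's conjecture holds, because that theory is then decidable [MW96].

## 5 Distances That Cannot Be Approximated

### 5.1 Simulation Distances with Uncharged Transients

**Theorem 4.** *For strong-reset automata, no algorithm distinguishes $\mathcal S_{\rm ev}=\mathcal S_{\rm avg}=0$ from $\mathcal S_{\rm ev}=\mathcal S_{\rm avg}=1/50$. This holds even if all flows have constant rates and the implementation has no Zeno runs.*

*Proof.* It is undecidable whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_i^2=z_j$ has a solution in $\mathbb N$. This follows from the undecidability of Diophantine equations [Mat93], since $(x+y)^2=x^2+y^2+2xy$. Fix such a system and put $\eta=1/50$.

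*Menus.* The implementation has locations with observations $1,\dots,k$, and one clock that is reset on every edge. From any location it may jump to location $i$ when the clock equals $i$.

The specification has variables $y_1,\dots,y_k$ that decrease at rate 1. Its edges into observation $i$ have guard $y_i=0$. Each reset puts $y_i=i+a_i$, for a *menu* $(a_1,\dots,a_k)$ chosen from a semialgebraic set with all $a_i\ge-1$.

In effect, player 1 commits to a menu, and player 2 then picks option $i$ by delaying for time $i$. Player 1 must delay for time $i+a_i$, which subtracts $a_i$ from the lead. Unused options duplicate a used one.

*The program.* Using its locations for control, the specification runs the following program from Main.

- **Stop.** Subtract 0 forever.
- **Nat.** Subtract 1 as often as player 1 wishes, then Stop.
- **Square.** Player 1 either goes to Stop or chooses a real $s\ge1$. In the latter case, player 2 picks one option:
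  - (i) go to Nat;
  - (ii) subtract $s^2$ and Stop;
  - (iii) subtract $2s-1$ and return to Square.
- **Main.** Player 1 may give up by subtracting $\eta$ and going to Stop. Otherwise it adds 1 as often as it wishes, and then chooses reals $N$ and $t_i\in[0,N]$ such that the $t_i$ satisfy the equations. Player 2 picks one option:
  - subtract $N$ and Stop;
  - for any $i$, subtract $N-t_i$ and go to Nat;
  - for any equation $z_i^2=z_j$, subtract $N-t_j$ and go to Square.

If a play never stops, the absolute lead tends to infinity. Otherwise both payoffs equal the absolute value of the final lead. Giving up shows that both distances are at most $\eta$.

Suppose the system has a solution. Player 1 raises the lead to its largest entry $N$ and chooses the solution as $t$. In Square, with lead $m^2>0$, it chooses $s=m$. Every play ends with lead 0.

Conversely, suppose that player 1 keeps one of the two payoffs below $\eta$ on all plays. Then the lead on entering Nat is within $\eta$ of a natural number.

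We claim that the lead $x$ on entering Square is within $\eta$ of a perfect square. Since $x>-\eta$ and option (iii) lowers the lead by at least 1, we can use induction on $\lceil x+\eta\rceil$. The claim is clear if player 1 stops. Otherwise the three options give $n,m\in\mathbb N$ with

$$|x-n|<\eta,\qquad|x-s^2|<\eta,\qquad|x-(2s-1)-m^2|<\eta.$$

Thus $|(s-1)^2-m^2|<2\eta$, and so $|s-1-m|<\sqrt{2\eta}=1/5$. It follows that $|n-(m+1)^2|<2\eta+2/5<1$. Hence $n=(m+1)^2$, which proves the claim.

In Main, the first option forces the lead to be within $\eta$ of $N$. So each $t_i$ is within $2\eta$ of some $n_i\in\mathbb N$. Since $6\eta<1$, the $n_i$ satisfy the linear equations.

For an equation $z_i^2=z_j$, the claim gives $n_j=m^2$ for some $m\in\mathbb N$. Then $|t_i^2-m^2|<2\eta$, so $|t_i-m|<1/5$ and $n_i=m$. The system therefore has a solution. ∎

### 5.2 Refinement Distances

A finite automaton with a letter and a fixed algebraic duration on each transition can be written as a strong-reset automaton. Its transitions become locations, and one clock enforces the durations.

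**Theorem 5.** *For finite automata with durations in $\mathbb Z[\sqrt2]$, no algorithm distinguishes the case where all three refinement distances equal 10 from the case where all three are at most $9.8$.*

*Proof.* We reduce from the halting problem for two-counter machines [Min67], with increments, decrements and zero tests.

*Words.* A *numeral* is a delimited word over the digits $\pm1,\pm\sqrt2$. Its value is the sum of its digits. A *block* has the form

$$g\ \ J_1u_1p_1\ \cdots\ J_Tu_Tp_T\qquad(T\ge1).$$

Here $g,u_j,p_j$ are numerals, and $J_1\cdots J_T$ is a path of instructions from the initial control state to the halting state. The implementation emits blocks, and may at some point switch to emitting $\#$ forever. Each letter takes time 2. The specification adds an amount $a\le2$ to the lead by taking time $2-a$.

*Tests.* For either counter, let $\theta_i\in\{-1,0,1\}$ be the effect of $J_i$ on it. The *tests* of a block are

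$$0,\qquad g-u_j,\qquad \sum_iu_i-p_1,\qquad\pm(p_j-p_1),\qquad-\sum_{i\le j}\theta_ip_i,$$

and also $\sum_{i\le j}\theta_ip_i$ when $J_j$ tests that counter for zero. A finite automaton can guess a test and add its value to the lead digit by digit.

Let $\mu\ge0$ be the largest test value. We claim that $\mu\ge g/4$ if the path is not a valid computation from zero counters.

In that case some counter becomes negative, or is positive at a zero test. The corresponding test has value at least $np_1-T\mu$ for an integer $n\ge1$. Hence $p_1\le(T+1)\mu$. On the other hand,

$$p_1\ge\sum_iu_i-\mu\ge Tg-(T+1)\mu.$$

So $\mu\ge Tg/(2T+2)$, which together with $\mu\ge0$ proves the claim.

*The specification.* It chooses one of three behaviours.

- **Check.** Add one test in each block, and subtract 10 at the first $\#$.
- **Count.** Subtract $g$ in each block, and subtract 9 at the first $\#$.
- **Probe.** Either assign coefficients in $\{-1,0,1\}$ to the numerals of a single block, or assign a common sign to all the numerals $g$. Add the digits with these coefficients. At some letter no later than the first $\#$, subtract 15 instead.

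After the final subtraction the lead stays constant. Check with zero tests shows that all three distances are at most 10. It also matches every word without $\#$ exactly.

*The machine halts.* Let its computation have $T$ steps. Choose $g\in\mathbb Z[\sqrt2]$ with $0<g\le T^{-2}$, and put $u_j=g$ and $p_j=Tg$. Order the digits of each numeral so that its partial sums stay in $[-2,2]$, by moving toward zero whenever digits of both signs remain.

Repeat this block $\lceil1/g\rceil$ times and then emit $\#$. All tests are at most 0, and the sum of the numerals $g$ lies in $[1,2]$. The numerals of one block sum to at most 3, so every probe is at most 5. Every matching run therefore ends with a constant lead of at most $-10$. All three distances equal 10.

*The machine does not halt.* Take a word containing $\#$.

Suppose that the running sum of some probe leaves $[-6,6]$, and take the earliest letter at which this happens for any probe. Probes are closed under negation, so one of them has a value in $(6,6+\sqrt2]$ there. Subtracting 15 at the next letter gives $D_{\max}\le9$.

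Otherwise all probes stay in $[-6,6]$. If the numerals $g$ sum to at most $4/5$, then Count gives $D_{\max}\le9.8$. If they sum to more, the best tests of the blocks sum to more than $1/5$, by the claim. Check then uses best tests until their total reaches $1/5$, and zero tests afterwards. Its lead stays in $[-6,6.2]$, and is at least $0.2$ before the final subtraction. Again $D_{\max}\le9.8$.

Since $D_{\rm ev}$ and $D_{\rm avg}$ are at most $D_{\max}$, all three distances are at most $9.8$. ∎

## 6 Concluding Remarks

For semialgebraic strong-reset automata with alternating jumps and delays, the maximal simulation distance is the only computable one among the six distances of [CP12]. The other two simulation distances become computable under every positive rational charge on the maximal mismatch. The algorithms apply to all semialgebraic game graphs, so they also cover rounds in which a controller and its environment exchange several moves.

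Three questions remain open. The search in Theorem 2 terminates, but we have no explicit bound on its running time. We do not know whether the uncharged eventual and average simulation distances are computable when all delays are bounded. Finally, our reduction does not cover the semantics in which a delay may be split into arbitrarily many steps.

## References

[ABK22] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Inf. Comput.* 282, 2022.

[BBF+18] G. Bacci, P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, P.-A. Reynier. Optimal and robust controller synthesis using energy timed automata with uncertainty. FM 2018. arXiv:1805.00847.

[BBJ+08] P. Bouyer, T. Brihaye, M. Jurdziński, R. Lazić, M. Rutkowski. Average-price and reachability-price games on hybrid automata with strong resets. FORMATS 2008.

[BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

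[BFL+08] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, J. Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS 2008.

[BGV15] J. Bolte, S. Gaubert, G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.* 40, 2015.

[BHRR19] V. Bruyère, Q. Hautem, M. Randour, J.-F. Raskin. Energy mean-payoff games. CONCUR 2019.

[BK76] T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 1976.

[BMR+18] P. Bouyer, N. Markey, M. Randour, K. G. Larsen, S. Laursen. Average-energy games. *Acta Inform.* 55, 2018.

[Cha13] J. Chaloupka. Z-reachability problem for games on 2-dimensional vector addition systems with states is in P. *Fundam. Inform.* 123, 2013.

[CP12] K. Chatterjee, V. S. Prabhu. Quantitative timed simulation functions and refinement metrics for timed systems. arXiv:1212.6556, 2012.

[FLQ19] U. Fahrenberg, A. Legay, K. Quaas. Computing branching distances using quantitative games. arXiv:1910.08943, 2019.

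[GP07] A. Girard, G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Autom. Control* 52, 2007.

[HMP05] T. A. Henzinger, R. Majumdar, V. S. Prabhu. Quantifying similarities between timed systems. FORMATS 2005.

[Kro94] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4, 1994.

[LPS00] G. Lafferriere, G. J. Pappas, S. Sastry. O-minimal hybrid systems. *Math. Control Signals Syst.* 13, 2000.

[Mat93] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[Mil00] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[MN81] J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.

[MW96] A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

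[QFD11] J.-D. Quesel, M. Fränzle, W. Damm. Crossing the bridge between similar games. FORMATS 2011.

[Tar51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
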